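# Dead Columns and Expressive Lottery Tickets: A Short Proof of Relational SELTH

Claude

*Autonomous unpublished manuscript*

## Abstract

The Relational Strong Expressive Lottery Ticket Hypothesis (RSELTH) of Kummer et al. (2026) states that a wide, randomly pruned relational graph neural network (RGNN) matches the relational Weisfeiler-Leman test (1-RWL) on a finite dataset with an explicit probability. We give a short, self-contained proof. For almost every initialization, and for all masks at once, a pruned matrix can confuse two inputs only if they differ exclusively in columns that were removed entirely. Every mask without such a column is therefore expressive. This event depends on neither the weights nor the data, and its probability has a closed form that tends to one with the width. The original bound follows from the same observation with unchanged constants.

## 1. Introduction

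The expressivity of a graph neural network (GNN) is commonly measured by the pairs of graphs it can tell apart. For message passing, the benchmark is the Weisfeiler-Leman test (Xu et al., 2019; Morris et al., 2019). On graphs with typed edges, it is the relational variant 1-RWL (Barceló et al., 2022; Huang et al., 2023).

The Lottery Ticket Hypothesis (Frankle & Carbin, 2019) concerns sparse subnetworks that can replace a dense network. Kummer et al. (2025a) asked whether such subnetworks retain the expressivity of a GNN. Kummer et al. (2026, Theorem 3.1) answered this quantitatively for RGNNs. Their proof imports an expressivity criterion and a probabilistic injectivity lemma. It then tracks the number and separation of the inputs to every branch and combine block, and assembles the resulting estimates. These input sets depend on the data, the weights and the mask.

We separate the three. The weights are dealt with once, by discarding a null set. What remains is a sufficient condition that can be read off the mask.

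**Related work.** The principle that injective layers reproduce color refinement is due to Xu et al. (2019), and we reprove the version we need. Kummer et al. (2025b) characterize the injectivity of a layer through the rows of its weight matrix. The closest result to ours is Lemma A.1 of Kummer et al. (2025a), which bounds the probability that a randomly pruned layer is injective on a given finite set. The count over pairs that we use to recover the original constants is the count behind their bound. Amir et al. (2023) and Bravo et al. (2024) use generic weights to obtain expressive dense GNNs, and Appendix B builds on the latter. Gadhikar et al. (2023) require every neuron of a pruned network to keep an incoming and an outgoing edge, which they call flow preservation. Our condition on the mask is the outgoing half of theirs. We know of no other proof of RSELTH.

**Contributions.** We (i) derive RSELTH from the fact that a nonconstant affine function has only one zero, and (ii) recover its explicit bound. The proof also (iii) gives a guarantee that is independent of the dataset and covers masks chosen from the weights. Separately, we examine the injectivity assumption that RSELTH places on aggregation.

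## 2. Preliminaries

Let $\mathcal D$ be a finite collection of finite, directed, node-labeled, multi-relational graphs, with labels $\lambda$ and relation set $\mathcal R$. Let $V$ be the disjoint union of their node sets. A *branch* $b\in\mathcal B=\mathcal R\times\{+,-\}$ is a relation together with a direction, and $N_b(v)$ is the corresponding neighborhood of $v$. For undirected graphs, take $\mathcal B=\mathcal R$. Multisets are written $\{\!\{\cdot\}\!\}$.

**Relational Weisfeiler-Leman.** The colors of 1-RWL are $c^{(0)}=\lambda$ and

$$c^{(l+1)}(v)=\Big(c^{(l)}(v),\ \big(\{\!\{c^{(l)}(u)\mid u\in N_b(v)\}\!\}\big)_{b\in\mathcal B}\Big).$$

We write $G\simeq_{\mathrm{RWL}^{(L)}}H$ if $G$ and $H$ have the same multiset of colors $c^{(L)}$.

**Relational GNNs.** A depth-$L$ RGNN starts from $h_v^{(0)}=\Lambda(\lambda(v))$, with $\Lambda$ injective, and computes

$$
\begin{aligned}
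m_b^{(l)}(v)&=\Omega_a\big(\{\!\{\Phi_b^{(l)}(h_u^{(l)})\mid u\in N_b(v)\}\!\}\big),\\
h_v^{(l+1)}&=\Gamma^{(l)}\Big(\Omega_c\big(h_v^{(l)},(m_b^{(l)}(v))_{b\in\mathcal B}\big)\Big),\\
\Psi(G)&=\chi\big(\{\!\{h_v^{(L)}\mid v\in V(G)\}\!\}\big).
\end{aligned}
$$

The *encoders* $\Omega_a,\Omega_c,\chi$ are fixed measurable maps. The MLPs $\Phi_b^{(l)}$ and $\Gamma^{(l)}$ are compositions of maps $x\mapsto\sigma(Wx)$, where $\sigma$ is continuous, injective and applied entrywise.

We number all weight matrices $W_1,\dots,W_K$ in the order of evaluation, with $W_k\in\mathbb R^{m_k\times n_k}$. Let $X_k$ be the set of inputs that $W_k$ receives on $\mathcal D$. It contains at most one vector per node and is determined by $W_1,\dots,W_{k-1}$.

The encoders are *lossless* if, in each layer and branch, they are injective on the arguments they receive on $\mathcal D$. For example, $\Omega_c$ may concatenate, while $\Omega_a$ and $\chi$ return the size of a multiset and a sorted, padded list of its elements.

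**Pruning.** The entries of the initialization $\Theta_0$ are independent and uniform on a nondegenerate interval. A binary mask $Z$ gives the network with weights $Z\odot\Theta_0$, and $W_k$ denotes its masked matrices. A *random mask* is independent of $\Theta_0$ and has independent entries, each zero with probability $\rho\in(0,1)$. A mask is *expressive* for $\Theta_0$ if

$$G\not\simeq_{\mathrm{RWL}^{(L)}}H\iff\Psi(G)\ne\Psi(H)\qquad\text{for all }G,H\in\mathcal D.$$

A column of $W_k$ is *dead* if the mask removes all of its entries.

## 3. Dead Columns and Lottery Tickets

We assume lossless encoders, as do Kummer et al. (2026). They list this hypothesis under "Assumptions and Limitations", and their proof takes the combine step to be injective on the tuple of messages and the node's own embedding. Appendix B shows that their bound is false without it. The proofs for this section are in Appendix A.

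**Theorem 3.1 (Relational SELTH).** *For almost every $\Theta_0$, the following hold.*

*(i) Every mask without a dead column is expressive. In particular, a random mask is expressive with probability at least*

$$\gamma_0=\prod_{k=1}^K(1-\rho^{m_k})^{n_k}>0.$$

*(ii) Suppose that, for every mask, each $X_k$ has at most $N_k$ elements, any two of which differ in at least $s_k$ coordinates. Then a random mask is expressive with probability at least*

$$\gamma_1=\prod_{k=1}^K\Big[1-\binom{N_k}{2}\rho^{s_km_k}\Big]_+,\qquad [x]_+=\max\{x,0\}.$$

The choice $N_k=|V|$, $s_k=1$ is always admissible. By averaging over $\Theta_0$, both bounds also hold for the joint draw of weights and mask. The theorem rests on one observation.

**Lemma 3.2.** *For almost every $\Theta_0$, the following holds for all masks and all $k$. If $x,y\in X_k$ and $W_kx=W_ky$, then $x_j=y_j$ for every column $j$ of $W_k$ that is not dead.*

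Intuitively, one surviving weight in column $j$ suffices to transmit a difference in coordinate $j$, since only one value of that weight can cancel it.

**Recovering the original bound.** Kummer et al. (2026) count $M$ matrices per branch and one combine matrix per layer, so $K=L(M|\mathcal B|+1)$. Replace $N_k,s_k,m_k$ by their worst values over the branch matrices and over the combine matrices, respectively. This gives

$$\gamma_1\ge\Big[1-\tbinom{N_{\max}}2\rho^{s_{\min}m_{\min}}\Big]_+^{LM|\mathcal B|}\ \Big[1-\tbinom{N_{\max,\mathrm{comb}}}2\rho^{s_{\min,\mathrm{comb}}\,m_{\min,\mathrm{comb}}}\Big]_+^{L},$$

which is their full bound on $\gamma_{\mathrm{RGNN}}$. The worst values $N,s,m$ over all matrices give their compact bound

$$\gamma_1\ge\Big[1-\tbinom N2\rho^{sm}\Big]_+^{L(M|\mathcal B|+1)}.\tag{1}$$

They call a network sufficiently overparameterized when $m$ makes the right-hand side reach a prescribed target in $(0,1)$. Theorem 3.1 therefore contains their theorem, including its width threshold.

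**Independence of the data.** Positive success probability, and convergence to one with the width, already follow from part (i). That part needs no input counts, no separation parameters and no layer-by-layer probability estimates. For $d\times d$ matrices it gives

$$\gamma_0=(1-\rho^d)^{Kd}\ge1-Kd\rho^d,\tag{2}$$

however large $\mathcal D$ is. By Bernoulli's inequality, $\gamma_0$ is at least the bound (1) whenever $s=1$ and $d\le\binom N2$.

**Other pruning rules.** Part (i) holds for all masks at once, so the mask may be selected after inspecting weights and data. For example, magnitude pruning is expressive if it retains the largest entry of each column. This requires only $n_k$ of the $m_kn_k$ weights in $W_k$.

## 4. Numerical Illustration

**Setup.** We use the defaults of Figure 1 in Kummer et al. (2026), namely $L=5$, $|\mathcal B|=4$, $M=2$ and $\rho=0.7$, so that $K=45$. For square matrices, we compute the smallest width at which each formula certifies probability $0.99$.

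| Certificate | $N=10$ | $N=10^3$ | $N=10^6$ |
|---|---|---|---|
| Eq. (1), $s=1$ | 35 | 61 | 100 |
| Eq. (1), $s=2$ | 18 | 31 | 50 |
| Eq. (2) | 34 | 34 | 34 |

**Results and practical implications.** Input statistics help when the inputs are few or well separated. Otherwise, the simpler certificate also asks for the smaller width. Its condition can be checked on a given mask without a forward pass.

## 5. Conclusion

For generic weights, a pruned matrix loses information about a finite input set only through its dead columns. This fact proves RSELTH with its original constants. It also gives a sufficient condition for expressivity that involves only the mask.

## Impact Statement

This note simplifies a theoretical result and introduces no new models or data.

## A. Proofs (Main Paper)

### A.1. Proof of Lemma 3.2

Fix a mask, a surviving weight $\theta$ at position $(i,j)$ of $W_k$, and the values of all other weights. This determines the finite set $X_k$. For $x,y\in X_k$ with $x_j\ne y_j$,

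$$(W_kx-W_ky)_i=\theta\,(x_j-y_j)+\text{constant}$$

vanishes for exactly one $\theta$. Hence, outside finitely many values of $\theta$, the matrix $W_k$ separates all such pairs. By Fubini's theorem, the exceptional $\Theta_0$ form a null set. There are finitely many masks and weight positions, so the union of these sets is null. ∎

### A.2. Proof of Theorem 3.1

Fix $\Theta_0$ as in Lemma 3.2.

*A mask is expressive if every $W_k$ is injective on $X_k$.* Since $\Lambda$ is injective, $h^{(0)}$ and $c^{(0)}$ induce the same partition of $V$. Suppose that $h^{(l)}$ and $c^{(l)}$ do. Two nodes then share the color $c^{(l+1)}$ exactly when they have the same embedding $h^{(l)}$ and, in each branch, the same multiset of neighboring embeddings. The layer passes these data through $\Phi_b^{(l)},\Omega_a,\Omega_c,\Gamma^{(l)}$, each injective on what it receives. So $h^{(l+1)}$ and $c^{(l+1)}$ also induce the same partition. At $l=L$, the injectivity of $\chi$ gives the claim.

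(i) If no column is dead, Lemma 3.2 makes every $W_k$ injective on $X_k$. Under a random mask, columns are dead independently, those of $W_k$ with probability $\rho^{m_k}$. No column is dead with probability exactly $\gamma_0$.

(ii) Condition on the masks of $W_1,\dots,W_{k-1}$, which fixes $X_k$. By Lemma 3.2, two distinct inputs collide only if all the columns in which they differ are dead. This has probability at most $\rho^{s_km_k}$. Hence $W_k$ is injective on $X_k$ with conditional probability at least $[1-\binom{N_k}2\rho^{s_km_k}]_+$. Multiplying over $k$ gives $\gamma_1$. ∎

## B. Sum Aggregation

This appendix is not needed for Theorem 3.1. It examines what happens when losslessness is no longer assumed. Throughout, $\Omega_a$, $\Omega_c$ and $\chi$ are sums, $L\ge1$, and all matrices are $d\times d$. Each $\Phi_b^{(l)}$ has $M$ matrices and each $\Gamma^{(l)}$ has one. We write $p=1-\rho$.

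**Proposition B.1.** *There are two graphs and a sequence of widths and sparsities for which the bound (1) tends to one, while the probability of an expressive mask tends to zero.*

*Proof.* Take $L=M=1$, one relation, and one label encoded by $x=e_1$. Let $G$ be a directed path with two edges together with an isolated node, and let $H$ consist of two disjoint directed edges. One round of 1-RWL distinguishes them. With $y=\Phi_-(x)$ and $z=\Phi_+(x)$,

$$\Psi(G)-\Psi(H)=\Gamma(x+y+z)-\Gamma(x+y)-\Gamma(x+z)+\Gamma(x).$$

Let $W,W_-,W_+$ be the matrices of $\Gamma,\Phi_-,\Phi_+$. Coordinate $i$ of this difference vanishes if $(Wy)_i=0$ or $(Wz)_i=0$. Separation therefore requires $i,j,k$ such that $W[i,j]$, $W_-[j,1]$, $W[i,k]$ and $W_+[k,1]$ all survive. Distinguishing $j\ne k$ from $j=k$, this has probability at most $d^3p^4+d^2p^3$.

For $p=d^{-4/5}$, this tends to zero as $d\to\infty$. On the other hand, (1) with $N=4$ and $s=1$ is at least $[1-6\exp(-d^{1/5})]_+^3$, which tends to one. ∎

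Thus the explicit bound needs an assumption on the encoders. At fixed sparsity, however, success with high probability holds for plain sums as well.

**Proposition B.2.** *Suppose that $\sigma$ is also real-analytic and not a polynomial, that $\sigma(0)=0$, and that the $q<d$ labels have linearly independent encodings. Put $\kappa=K+q(|\mathcal B|+1)$. For almost every $\Theta_0$, a random mask is expressive with probability at least $1-(1-p^\kappa)^{d-q}$.*

*Proof.* By induction, colors determine embeddings for all weights, so equivalent graphs have equal outputs. For a fixed mask and an inequivalent pair $G,H$, the difference $\Psi(G)-\Psi(H)$ is analytic in the weights. A real-analytic function on $\mathbb R^n$ is either identically zero or nonzero almost everywhere. It therefore suffices to find one separating choice of real weights supported on the mask. Replacing $\sigma(x)$ by $\sigma(-x)$ and negating these weights if necessary, we may assume that $\sigma$ is increasing.

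*Separating multisets.* This step follows Bravo et al. (2024). For distinct finite multisets $A,A'$ of positive reals,

$$t\mapsto\sum_{a\in A}\sigma(ta)-\sum_{a\in A'}\sigma(ta)\quad\text{is not identically zero.}\tag{3}$$

Indeed, its $r$-th derivative at zero is $\sigma^{(r)}(0)\big(\sum_Aa^r-\sum_{A'}a^r\big)$. The first factor is nonzero for infinitely many $r$. The second is nonzero for all large $r$, because the largest value with unequal multiplicities dominates.

*A network of width one.* Give the labels distinct positive scalar embeddings. Suppose that positive scalars $h_v$ induce the same partition as $c^{(l)}$. In $\Phi^{(l)}_b$, set the last weight to $t_b$ and all others to one. If $g$ is the $(M-1)$-fold iterate of $\sigma$, the input to $\Gamma^{(l)}$ is

$$a_v(t)=h_v+\sum_{b\in\mathcal B}\sum_{u\in N_b(v)}\sigma\big(t_b\,g(h_u)\big).$$

Let $c^{(l+1)}(v)\ne c^{(l+1)}(w)$. If $h_v\ne h_w$, then $a_v(0)\ne a_w(0)$. Otherwise the neighbor multisets differ in some branch $b$. Setting all other coordinates of $t$ to zero, (3) again gives $a_v\not\equiv a_w$.

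Hence some positive vector $t$ separates all such pairs. For any $\tau>0$, the new embeddings $\sigma(\tau a_v(t))$ are positive and induce the same partition as $c^{(l+1)}$. In the last layer, use (3) to choose $\tau>0$ so that the sums over $G$ and $H$ differ.

*Finding this network in the mask.* Choose a set $P$ of $q$ coordinates on which the label vectors remain linearly independent, and let $j\notin P$. There are row vectors $f,f'$ that both map the label vectors to their scalar embeddings, where $f$ is supported on $P$, and $f'$ is supported on $P\cup\{j\}$ with $f'_j=1$.

Replace each scalar weight $\theta$ by a matrix that vanishes outside row $j$. This row is $\theta f$ in the first matrix of each $\Phi_b^{(0)}$, it is $\theta f'$ in $\Gamma^{(0)}$, and it is $\theta e_j^\top$ elsewhere. All messages, and all embeddings after the input, now equal their scalar counterparts times $e_j$. So $G$ and $H$ are separated.

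The construction uses only the entry $(j,j)$ of each matrix and the entries $\{j\}\times P$ of $|\mathcal B|+1$ matrices. These $\kappa$ entries do not depend on $G,H$, and they all survive with probability $p^\kappa$. The $d-q$ choices of $j$ use disjoint entries, which gives the bound. ∎

## C. Assumptions and Limitations

**Assumptions.** Kummer et al. (2026) take $\sigma$ to be analytic and zero-fixing, with nonvanishing derivative. Theorem 3.1 uses none of these properties. Its proof is unchanged by fixed biases, or by other independent weight distributions with densities.

Losslessness and the bounds $N_k,s_k$ may hold for some draws only, for instance when the statistics are measured after pruning. The proof covers this reading too. Fix $N_k,s_k$, and let $A$ be the event that these bounds hold and the encoders are lossless. In part (ii), call step $k$ successful if $W_k$ is injective on $X_k$ or $X_k$ violates its bounds. The conditional estimate is unchanged, and on $A$, success at every step implies expressivity. For arbitrary encoders, therefore,

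$$\Pr[A\text{ holds and the mask is not expressive}]\le1-\gamma_1.$$

**Limitations and scope.** Like the original theorem, our results concern exact real arithmetic at initialization. They do not bound the distance between distinct embeddings or address training. The absence of dead columns is sufficient for expressivity under lossless encoders, but need not be necessary.
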